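# Learning Graph Influence from Ranked Opinions

Claude

*Autonomous unpublished manuscript*

## Abstract

In social learning over weak graphs, the influence of $S$ homogeneous sending sub-networks on a receiving agent can be computed from the decay rates of its beliefs, provided there are $H\ge S$ hypotheses and the senders' known models are diverse. We ask how much of this survives when one sees only which $r$ hypotheses the agent eventually prefers, and in what order. For a uniformly random influence vector, we prove that the smallest error over all models is $r^{-2}(r/H)^{1/(S-1)}$, up to factors polynomial in $S$. For fixed $S$ and $H\ge S$, a structured Gaussian model in dimension $S-1$ attains this order. Diversity, on the other hand, becomes harmful. If the divergences are bounded and have conditional densities below a fixed, sufficiently large constant, the best exponent drops from $1/(S-1)$ to $1/(S+1)$. If they are i.i.d. and continuous, then for fixed $S$ and $r$ an error $\varepsilon$ requires a number of hypotheses exponential in $1/\varepsilon$.

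## 1. Introduction and Related Work

Agents engaged in social learning repeatedly merge private evidence with the beliefs of their neighbors. Over a *weak graph*, information flows one way from sending to receiving sub-networks, and the senders determine what the receivers come to believe [3].

Matta, Bordignon, Santos and Sayed [1], [2] posed the inverse problem of *topology learning* (TL): finding the global weight of each of the $S$ sending sub-networks from the beliefs of one receiving agent. Their data are the exponents at which the beliefs vanish. They showed that exact recovery from these data requires $H\ge S$ hypotheses. They also showed that a scalar structured Gaussian model permits it only for $S=2$, whereas jointly absolutely continuous divergences permit it almost surely whenever $H\ge S$.

This approach needs accurate logarithms of exponentially small beliefs. An observer may know only which hypothesis the agent likes best, which comes second, and so on up to place $r$. Exact recovery is then impossible, and the question is how small the error can be made. We obtain the following orders for fixed $S$, known divergences, and uniformly random weights.

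| Model | Error |
|---|---|
| Best model (Theorem 1) | $r^{-2}(r/H)^{1/(S-1)}$ |
| Best structured Gaussian model in dimension $S-1$, with $H\ge S$ (Theorem 2) | $r^{-2}(r/H)^{1/(S-1)}$ |
| Best model with bounded divergences and a fixed, large enough bound on their conditional densities (Theorem 3) | $r^{-2}(r/H)^{1/(S+1)}$ |
| Any i.i.d. continuous divergences (Theorem 4) | at least $r^{-2}/(1+\ln(H/r))$ |

The main difficulty is the lower bound. The usual argument counts the possible observations, which is enough for $r=1$ and $r=H$. In between it fails, already for $r=2$ and $S=4$ (see Section 4). We instead compare the list with the single best hypothesis in a random sample of about $H/r$ hypotheses.

Later work on influence in social learning, such as [4], also relies on numerical beliefs. Inference from binary opinions is studied in [5], under threshold dynamics. The results closest to ours concern quantization:

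- Nguyen, Goyal and Varshney [6] encode a vector by the ordering of $H$ linear measurements. Their simulations show a mean-squared error of order $H^{-4}$, in agreement with our case $r=H$.
- Dasgupta and Tosh [7] retain the unordered set of the $r$ largest random measurements. They localize a point of a $d$-dimensional sphere to order $((r+\log H)/H)^{1/d}$.

We know of no earlier sharp bound that covers all list lengths and all designs.

Several of our tools are borrowed. Sampling at rate $1/r$ is the technique of Clarkson and Shor [9]. Our explicit designs use the coarse-plus-fine additive bases familiar from [12]. Theorem 3 uses the touching-paraboloid argument behind the Alexandrov–Bakelman–Pucci estimate [10], and nearly equidistant pairs as in [8]. For $r=1$, its change of exponent parallels the known gap between best and random polytope approximation [11].

## 2. Background and Problem Setting

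We use the model of [1]. Agent $k$ receives data $\xi_{k,i}$, i.i.d. over time $i$, and has likelihoods $L_k(\cdot|\theta)$ for $\theta\in\{1,\dots,H\}$. Starting from positive beliefs, the agents iterate
$$
\mu_{k,i}(\theta)\;\propto\;\prod_{\ell}\big[\mu_{\ell,i-1}(\theta)\,L_\ell(\xi_{\ell,i}|\theta)\big]^{a_{\ell k}},\tag{1}
$$
where $A=[a_{\ell k}]$ is left-stochastic.

The graph has $S\ge2$ strongly connected sending sub-networks. Each contains a self-loop and receives no links from outside. Every other agent is a receiving agent, reachable from some sender. The agents in sending sub-network $s$ share a true distribution $f^{(s)}$ and likelihoods $L^{(s)}(\theta)$.

Let $D_{\theta s}$ be the Kullback–Leibler divergence of $f^{(s)}$ from $L^{(s)}(\theta)$. Throughout, the $H\times S$ matrix $D$ is finite, is known to the observer, and has distinct rows. Every nonnegative matrix is a divergence matrix: take unit-variance Gaussians with means $0$ and $\sqrt{2D_{\theta s}}$.

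Fix a receiving agent $k$. The *global weight* $x_s$ is the sum of $\lim_i[A^i]_{\ell k}$ over the agents $\ell$ of sub-network $s$. The weights add up to one, so we put $d=S-1$ and identify them with
$$
x=(x_1,\dots,x_d)\in\Delta=\Big\{x\in\mathbb R^d:\ x\ge0,\ \sum_{s\le d}x_s\le1\Big\}.
$$
Every interior point of $\Delta$ arises from some weak graph. Consider the affine functions
$$
g_\theta(x)=\sum_{s=1}^S D_{\theta s}x_s,\qquad x_S=1-x_1-\dots-x_d .
$$
Call $x$ *generic* if it is interior to $\Delta$ and the $H$ values $g_\theta(x)$ are distinct. Almost every $x$ is generic. For generic $x$, [2, Theorem 1] gives
$$
\lim_{i\to\infty}\frac1i\log\frac{\mu_{k,i}(\theta)}{\mu_{k,i}(\theta')}=g_{\theta'}(x)-g_\theta(x)\quad\text{almost surely.}\tag{2}
$$
Thus the agent eventually ranks the hypotheses by increasing $g_\theta(x)$. For $1\le r\le H$, the observer sees the ordered *list* $\pi_r(x)$ of the first $r$ hypotheses.

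Let $x$ be uniform on $\Delta$, and independent of $D$ when $D$ is random. The *error* $\varepsilon_r(D)$ is the infimum of the numbers $\varepsilon$ for which some estimator satisfies
$$
\mathbb P\big[\|\widehat x(D,\pi_r(x))-x\|_1>\varepsilon\big]\le\tfrac1{10}.\tag{3}
$$
For random $D$, this probability includes the draw of $D$. We say that a fixed $D$ has *resolution* $\varepsilon$ if any two generic points with the same list are within $\ell_1$-distance $\varepsilon$. This worst-case property implies $\varepsilon_r(D)\le\varepsilon$.

We write $|\cdot|$ for the Euclidean norm of a vector. Positive constants denoted $c$ are absolute, while $c_S$ and $C_S$ depend only on $S$.

## 3. Topology Learning

Define
$$
\Phi=\frac1{r^2}\Big(\frac rH\Big)^{1/(S-1)}.
$$

**Theorem 1 (Optimal Accuracy from Ranked Opinions).** *Let $S\ge2$ and $1\le r\le H$.*

*(i) Every $D$, fixed or random, satisfies $\varepsilon_r(D)\ge c\,\Phi/S$.*

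*(ii) Some $D$ has resolution $72S^5\Phi$.*

All our lower bounds use one experiment. Form a sample $\mathcal T$ by retaining each hypothesis with probability $q=1/(40r)$, independently of everything else. For $j\in\mathcal T$, define the convex *cell*
$$
K_j=\{z\in\Delta:\ g_j(z)\le g_\theta(z)\text{ for all }\theta\in\mathcal T\}.
$$
If $\mathcal T$ is empty, the only cell is $\Delta$. The cells cover $\Delta$ and overlap in null sets. Draw $x$ uniformly in $\Delta$, and then draw $x'$ uniformly in the cell of $x$. Given $(D,\mathcal T)$, the point $x'$ is also uniform on $\Delta$.

**Lemma 1 (From Lists to Single Opinions).** *If $\mathbb P[\|x-x'\|_1\le\rho]\le1/5$, then $\varepsilon_r(D)\ge c\rho/(Sr^2)$.*

*Proof.* Let $g_{\mathcal T}=\min_{j\in\mathcal T}g_j$, with $g_\emptyset=+\infty$, and put
$$
U(z)=\{\theta:\ g_\theta(z)<g_{\mathcal T}(z)\}.
$$
For a fixed generic $z$, this is the part of the ranking that precedes the first sampled hypothesis. Hence
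$$
\mathbb P[\#U(z)<r]\le qr=\tfrac1{40},\qquad \mathbb P[\#U(z)\ge120r]\le e^{-3}<\tfrac1{20}.\tag{4}
$$
Let $U=U(x)\cup U(x')$. If $\mathcal T\neq\emptyset$, each function $g_\theta-g_{\mathcal T}$ is affine on the cell of $x$. If it is negative somewhere on the segment $[x,x']$, it is therefore negative at an endpoint. This gives
$$
U(z)\subseteq U\quad\text{for all }z\in[x,x'],\tag{5}
$$
which holds trivially for $\mathcal T=\emptyset$ as well.

Put $z_t=(1-t)x+tx'$ for $0\le t\le1/(2S)$. Given the cell $K$ and the point $x'$, the point $z_t$ is uniform on $(1-t)K+tx'\subseteq K$. So, given $(D,\mathcal T)$, its density relative to the uniform law on $\Delta$ is at most $(1-t)^{-d}\le2$.

Divide $[0,1/(2S)]$ into $J=288000\,r^2$ equal intervals and pick one uniformly and independently. Let $z,z'$ be the points $z_t$ at its two ends. They obey the same density bound and are almost surely generic.

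Take an estimator satisfying (3), and consider five events.

1. $\|x-x'\|_1\le\rho$. This has probability at most $1/5$.
2. The estimator errs by more than $\varepsilon$ at $z$ or at $z'$. By the density bound, this has probability at most $2/5$.
3. $\#U(z)<r$ or $\#U(z')<r$. By (4) and the density bound, this has probability at most $1/10$.
4. $\#U\ge240r$. By (4), this has probability at most $1/10$.
5. $\#U<240r$, and some pair in $U$ is ordered differently at $z$ and $z'$. A pair changes order at most once along the segment, so this has probability at most $(240r)^2/(2J)=1/10$.

With probability at least $1/10$, none of these events occurs. In that case, by (5), the lists at $z$ and $z'$ each consist of the first $r$ elements of $U$. Since $U$ is ordered identically at the two points, the lists agree, and so do the estimates. Therefore
$$
2\varepsilon\ge\|z-z'\|_1>\frac{\rho}{2SJ}.\qquad\blacksquare
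$$

*Proof of Theorem 1(i).* An $\ell_1$-ball of radius $\rho$ has volume $(2\rho)^d\operatorname{vol}(\Delta)$. A given cell $K$ contains $x$ with probability $\operatorname{vol}(K)/\operatorname{vol}(\Delta)$. When it does, $x'$ falls within distance $\rho$ of $x$ with probability at most $(2\rho)^d\operatorname{vol}(\Delta)/\operatorname{vol}(K)$. Summing over the cells gives
$$
\mathbb P\big[\|x-x'\|_1\le\rho\,\big|\,D,\mathcal T\big]\le(2\rho)^d\cdot\#\{\text{nonempty cells}\}.\tag{6}
$$
The expected number of cells is at most $1+qH\le2H/r$. For $\rho=\frac1{20}(r/H)^{1/d}$, the expectation of (6) is at most $2\cdot10^{-d}\le1/5$. Lemma 1 completes the proof. $\blacksquare$

*Proof of Theorem 1(ii).* It suffices to construct at most $H$ distinct affine functions. We can pad the family with distinct large constants, add a common constant to make all functions nonnegative on $\Delta$, and read $D$ from their values at the vertices.

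Let $Q=\lfloor(H/r)^{1/d}\rfloor$ and $h=1/Q\le2(r/H)^{1/d}$. Tile $[0,1]^d$ by $Q^d$ cubes of side $h$. For each cube center $y$, put
$$
G_y(x)=|y|^2-2\langle y,x\rangle+\delta_y .
$$
If $r<3S^2$, use these functions with $\delta_y=0$. The first entry of the list identifies the cube of $x$, so the resolution is $dh\le18S^5\Phi$.

Now let $r\ge3S^2$, and take $|\delta_y|\le h^2/4$. A minimizer $y$ of $G_y(x)$ then satisfies $\|x-y\|_\infty\le h$. Any $S+1$ centers are affinely dependent, so a tie among their functions forces a nontrivial linear equation on the $\delta_y$. Choose the $\delta_y$ to avoid these finitely many equations. By compactness, the $(S+1)$-th smallest value $G_y(x)$, if there is one, exceeds the smallest by a positive amount uniformly on $\Delta$.

Let $M=\lfloor r/(3S^2)\rfloor\ge r/(6S^2)$. Replace each $G_y$ by the following cluster of at most $3SM$ functions, with integer indices:
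$$
G_y(x)+\eta\Big(x_s-y_s-\frac{\alpha h}{M}\Big)\quad(1\le s\le d,\ |\alpha|\le M),
$$
$$
G_y(x)+\eta\,\frac{\beta h}{M^2}\quad(0\le\beta<M).
$$
There are at most $Q^dr\le H$ functions in total. For small $\eta>0$ they are distinct, and only members of the $S$ best clusters can precede a member of the best cluster. Since $3S^2M\le r$, the list contains the whole best cluster.

The order within that cluster compares $x_s-y_s$ with $(\alpha M+\beta)h/M^2$. These thresholds include every multiple of $h/M^2$ in $[-h,h]$. The resolution is therefore $dh/M^2\le72S^5\Phi$. $\blacksquare$

In the worst case over initial beliefs, watching the list at all times does not improve on Theorem 1.

**Corollary 1 (Streams of Lists).** *For any fixed model there are weight vectors $z,z'$, with $\|z-z'\|_1\ge c\,\Phi/S$, that have the following property. Given any two weak graphs realizing them and any $\delta>0$, there is a common positive initial belief under which, in each graph, agent $k$ displays the list $\pi_r(z)$ at all times with probability at least $1-\delta$.*

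*Proof.* Theorem 1(i), with a smaller constant, gives generic points $z,z'$ at this distance that have the same list. Start all agents from $\mu_0(\theta)\propto e^{-Tg_\theta(z)}$. By (1), relative to a uniform start, this adds $T(g_{\theta'}(z)-g_\theta(z))$ to $\log[\mu_{k,i}(\theta)/\mu_{k,i}(\theta')]$ at every time.

If $\theta$ is listed and $\theta'$ is ranked below it, the added term is positive. By (2), the log-ratio under the uniform start has an almost surely finite infimum over time in both graphs. There are finitely many pairs, so a large enough $T$ proves the claim. $\blacksquare$

### 3.1. Structured Gaussian Models

In a structured Gaussian model, all agents share one family of Gaussian likelihoods with identity covariance and means $\mathsf m_1,\dots,\mathsf m_H$. Each true distribution belongs to this family. The scalar case is the one studied in [1].

We work in $\mathbb R^d$, with true means $e_1,\dots,e_d,0$. Then
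$$
g_\theta(x)=\tfrac12|\mathsf m_\theta-x|^2+\text{a term independent of }\theta,\tag{7}
$$
so the agent ranks the means by their distance from $x$.

**Theorem 2 (Structured Gaussian Models Are Optimal).** *For $H\ge S$ and $1\le r\le H$, some structured Gaussian model in dimension $S-1$ has resolution $C_S\Phi$.*

*Proof.* We construct at most $H$ means, including the true ones, and pad with distant means. Put $\Gamma=3d(\sqrt d+5)^d$.

Suppose first that $r\ge\Gamma$. Let $M=\lfloor r/\Gamma\rfloor$, $Q=\lfloor(H/r)^{1/d}\rfloor$ and $h=1/Q$. Consider the $3M$ offsets
$$
\mathcal O=\{\alpha h/M:\ |\alpha|\le M\}\cup\{\beta h/M^2:\ 0<\beta<M\},
$$
with $\alpha,\beta$ integers. Every multiple of $h/(2M^2)$ in $[-h/2,h/2]$ is the midpoint of two distinct offsets. For a nonzero multiple this follows from division with remainder, and for zero we use $\pm h$.

To each $y\in\{0,h,\dots,1\}^d$ attach the cluster of means $y+te_s$, with $t\in\mathcal O$ and $s\le d$. Merge any coincident means. This gives at most $3dM(2Q)^d\le H$ means, and the true means are among them.

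Let $y$ be a grid point nearest to $x$. Its cluster lies within $(\sqrt d/2+1)h$ of $x$. Every mean that close to $x$ belongs to a cluster centered within $(\sqrt d/2+2)h$ of $x$. There are at most $(\sqrt d+5)^d$ such clusters, holding at most $\Gamma M\le r$ means. Hence the list contains the whole cluster of $y$.

Comparing $y+te_s$ with $y+t'e_s$ reveals the sign of $x_s-y_s-(t+t')/2$. Since $|x_s-y_s|\le h/2$, the resolution is
$$
\frac{dh}{2M^2}\le4d\,\Gamma^2\Phi .
$$

Suppose next that $r<\Gamma$, so that $\Phi\ge\Gamma^{-2}H^{-1/d}$. If $H\ge2^d$, use the grid alone, with $Q=\lfloor H^{1/d}\rfloor-1\ge H^{1/d}/3$. Its resolution is $d/Q\le3d\,\Gamma^2\Phi$. If $H<2^d$, use the true means alone, since $\Delta$ has $\ell_1$-diameter at most $2\le4\Gamma^2\Phi$. $\blacksquare$

### 3.2. Diversity Models

In [1], diversity means that the divergences are jointly absolutely continuous. This allows arbitrarily small perturbations of an optimal design, so we need to measure how much diversity is present.

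Call a random $D$ *$\phi$-diverse* if its entries lie in $[0,1]$ and each row, given the other rows, has a density bounded by $\phi$. Necessarily $\phi\ge1$, and smaller $\phi$ means more diversity. The range $[0,1]$ is a normalization of bounded divergences, since scaling $D$ does not change any list.

These matrices are jointly absolutely continuous. For $H\ge S$ they therefore allow exact TL from numerical beliefs [1, Theorem 2]. For lists, the relevant quantity is
$$
\Psi=\frac1{r^2}\max\left\{\Big(\frac rH\Big)^{1/(S-1)},\ \Big(\frac r{\phi H}\Big)^{1/(S+1)}\right\}.
$$

**Theorem 3 (The Cost of Diversity).** *Let $1\le r\le H$.*

*(i) Every $\phi$-diverse $D$ satisfies $\varepsilon_r(D)\ge c_S\Psi$.*

*(ii) There is $\phi_S$, depending only on $S$, such that for every $\phi\ge\phi_S$ some $\phi$-diverse $D$ satisfies $\varepsilon_r(D)\le C_S\Psi$.*

*Proof of Theorem 3(i).* Theorem 1 handles the first term of the maximum. For the second, we show that the cell of $x$ usually contains a large ball centered at $x$.

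Let $\Delta'$ consist of the points of $\Delta$ at distance at least $2\gamma$ from its boundary. Choose $\gamma>0$, depending only on $S$, so that $\Delta'$ has at least $19/20$ of the volume. Put $\Lambda=\sqrt d/(2\gamma)$. The gradients $p_\theta=\nabla g_\theta$ satisfy $|p_\theta|\le\sqrt d$.

Fix $D$ and $\mathcal T\ne\emptyset$. For $w\in\Delta'$, let $j\in\mathcal T$ minimize $g_j(w)-|p_j|^2/(4\Lambda)$, and set $u=w-p_j/(2\Lambda)$. For every $\theta\in\mathcal T$,
$$
g_\theta(u)-g_j(u)\ \ge\ \frac{|p_\theta|^2-|p_j|^2}{4\Lambda}-\frac{\langle p_\theta-p_j,p_j\rangle}{2\Lambda}=\frac{|p_\theta-p_j|^2}{4\Lambda}.\tag{8}
$$
Call the resulting points $u$ *regular*. Each is at distance at least $\gamma$ from the boundary of $\Delta$, and lies in $K_j$ by (8). The map $w\mapsto u$ translates the set of points with index $j$ into $K_j$. Since cells overlap in null sets, $x$ is regular with probability at least $19/20$.

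Let $\eta\le\gamma$. Suppose that $x\in K_j$ is regular and generic, but that $K_j$ does not contain the Euclidean ball $B(x,\eta)$. Then some $\theta\in\mathcal T\setminus\{j\}$ has $g_\theta(x)-g_j(x)\le\eta|p_\theta-p_j|$. Combining this with (8) gives
$$
|p_\theta-p_j|\le4\Lambda\eta,\qquad 0\le g_\theta(x)-g_j(x)\le4\Lambda\eta^2.\tag{9}
$$
Here $j$ is also the best element of $\mathcal T\setminus\{\theta\}$ at $x$.

To bound the probability of (9), fix $\theta$ and define $j$ in this last way. Condition on $x$, on $\mathcal T$, and on all rows other than $\theta$. This determines $j$. The linear map from row $\theta$ to $(p_\theta,g_\theta(x))$ preserves volume, so (9) has conditional probability at most $\phi(8\Lambda\eta)^d\,4\Lambda\eta^2$.

A union bound over the sampled hypotheses gives a total of at most $C_S\,qH\phi\,\eta^{d+2}$. Choose $\eta=c_S(r/(\phi H))^{1/(d+2)}$, with $c_S$ so small that this total is at most $1/20$ and $\eta\le\gamma$.

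If $\mathcal T=\emptyset$, the cell contains $B(x,\eta)$ whenever $x\in\Delta'$. Altogether, the cell of $x$ contains $B(x,\eta)$ with probability at least $9/10$. On that event, $\|x'-x\|_1\le\eta/10$ has conditional probability at most $10^{-d}$. Lemma 1 therefore applies with $\rho=\eta/10$. $\blacksquare$

The matching construction uses the following fact.

**Lemma 2 (Localization by Random Points).** *For each dimension $p$ there are constants $n_p,C_p$ with the following property. Draw $n\ge n_p$ independent uniform points in the unit ball of $\mathbb R^p$. With probability at least $19/20$, every $y\in\mathbb R^p$ that ranks them by distance in the same order as the origin satisfies $|y|\le C_p/n^2$.*

*Proof.* Write the points as $\rho_a\omega_a$, with $\rho_1<\dots<\rho_n$. The numbers $u_a=\rho_a^p$ are uniform order statistics. The directions $\omega_a$ are i.i.d. uniform and independent of the radii.

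Consider odd indices $a$ with $n/2\le a<n$. For $e\in\{\pm e_1,\dots,\pm e_p\}$, call $a$ *aligned with $e$* if $|\omega_{a+1}-e|$ and $|\omega_a+e|$ are both at most $1/(2\sqrt p)$. For each $e$, these events are independent and have a probability $\beta>0$ that depends only on $p$. With probability tending to one, each $e$ has at least $\beta n/10$ aligned indices, and $u_a\ge1/4$ for all $a\ge n/2$.

Any $m$ specified spacings $u_{a+1}-u_a$ all exceed $t$ with probability $(1-mt)_+^n\le e^{-mnt}$. Hence, for a large enough $C$ depending on $p$ and all large $n$, the following holds with probability at least $19/20$: every $e$ has an aligned index with $u_a\ge1/4$ and $u_{a+1}-u_a\le C/n^2$.

Given $y$, choose $e$ with $\langle e,y\rangle\ge|y|/\sqrt p$, and take such an index $a$. Since $y$ is at least as close to point $a$ as to point $a+1$,
$$
\rho_{a+1}^2-\rho_a^2\ \ge\ 2\langle\rho_{a+1}\omega_{a+1}-\rho_a\omega_a,\,y\rangle\ \ge\ (\rho_{a+1}+\rho_a)\frac{|y|}{\sqrt p}.
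$$
Also, $u_{a+1}-u_a\ge p\rho_a^{p-1}(\rho_{a+1}-\rho_a)\ge(\rho_{a+1}-\rho_a)/4$. Thus $|y|\le4C\sqrt p/n^2$. $\blacksquare$

*Proof of Theorem 3(ii).* Use Gaussians on $\mathbb R^d\times\mathbb R^2$ with covariance $(2d+1)I$ and true means $(e_1,0),\dots,(e_d,0),(0,0)$. Draw the means $\mathsf m_\theta=(v_\theta,w_\theta)$ independently and uniformly from
$$
[-1,2]^d\times\{w:\ |w|\le b\},
$$
where $b\le1$ is chosen below. As in (7), the agent ranks the means by their distance from $(x,0)$.

All divergences are at most $(4d+1)/(4d+2)$. Row $\theta$ is determined by
$$
D_{\theta s}-D_{\theta S}=\frac{1-2v_{\theta s}}{4d+2}\quad(s\le d),\qquad D_{\theta S}=\frac{|v_\theta|^2+|w_\theta|^2}{4d+2}.
$$
This is an injective map, with constant Jacobian, of the vector $(v_\theta,|w_\theta|^2)$, which is uniform on $[-1,2]^d\times[0,b^2]$. The rows are therefore independent, with density at most $\phi_S/b^2$ for a constant $\phi_S$. Set
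$$
b=\max\big\{(\phi_S/\phi)^{1/2},\ (r/H)^{1/d}\big\},\qquad R=(b^2r/H)^{1/(d+2)}.
$$
Then $D$ is $\phi$-diverse, $R\le b\le1$, and $R/r^2\le C_S\Psi$.

Fix a generic $x$. The ball of radius $R$ around $(x,0)$ lies inside the sampling region. The number $n$ of means in this ball is binomial with expectation $\kappa r$, where $\kappa\in(0,2/3]$ depends only on $d$. By Chebyshev's inequality, there is a constant $r_S$ such that for $r\ge r_S$ we have $n_{d+2}\le\kappa r/2\le n\le r$ with probability at least $19/20$.

On this event, all $n$ means in the ball are listed. Given $n$, they are independent and uniform in the ball. By Lemma 2, with overall probability at least $9/10$, every point with the same list is within $C_SR/r^2$ of $x$. The estimator returns any such point.

For $r<r_S$, it suffices to achieve error $C_SR$. This is trivial if $6R\ge1$. Otherwise, the set $\{\|v-x\|_\infty\le6R,\ |w|\le R\}$ has sampling probability $4^dr/H$. It therefore contains a mean with probability at least $1-e^{-4}$. In that case, the vector $v_\theta$ of the first listed hypothesis is within $C_SR$ of $x$. $\blacksquare$

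When the sending sub-networks view the hypotheses independently and symmetrically, the polynomial gain in $H$ disappears altogether.

**Theorem 4 (Independent Sending Sub-Networks).** *Suppose that the columns of $D$ are independent, and that the entries within each column are exchangeable and almost surely distinct. Then*
$$
\varepsilon_r(D)\ge\frac{c}{S\,r^2\,\big(1+\ln(H/r)\big)}.
$$
*This applies in particular to i.i.d. entries from any continuous law, even one that depends on $H$ and $r$.*

*Proof.* A sampled row that exceeds another sampled row in every entry has an empty cell. Given a sample of size $n\ge1$, the columns order it by independent uniform permutations. Let $P(n,S)$ be the expected number of sampled rows that are not dominated in this way.

The $a$-th smallest row in the last column is undominated with probability $P(a,S-1)/a$. This gives the classical recursion [13]
$$
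P(n,1)=1,\qquad P(n,S)=\sum_{a\le n}\frac{P(a,S-1)}{a}.
$$
By induction, $P(n,S)\le(1+\ln n)^d$.

Markov's inequality shows that the sample size exceeds $H/r$ with probability at most $1/40$. For $\rho=1/[20(1+\ln(H/r))]$, inequality (6) then yields
$$
\mathbb P[\|x-x'\|_1\le\rho]\le\tfrac1{40}+10^{-d}\le\tfrac15 .
$$
Apply Lemma 1. $\blacksquare$

## 4. Illustrative Examples

Take the scalar structured model with $S=2$, true means $1$ and $0$, and a full ranking. With $H$ equally spaced means in $[0,1]$, many midpoints coincide, and the resolution is only $1/(2(H-1))$. For $H=9$ this is $1/16$. The nine means
$$
\tfrac1{14}\{0,1,2,4,7,10,12,13,14\}
$$
have midpoints at every multiple of $1/28$ in $(0,1)$, and so give resolution $1/28$. By Theorem 2, the gap grows to order $H^{-1}$ versus $H^{-2}$. The rank condition of [1] holds for both designs and does not distinguish them.

Now take $S=4$ and $r=2$. There are $H$ points in $\mathbb R^3$ whose Voronoi regions pairwise share a facet [14]. After scaling and translation, all these facets meet the interior of $\Delta$. Ranking by distance then produces all $H(H-1)$ possible lists. Counting lists can therefore give only a lower bound of order $H^{-2/3}$, while Theorem 1 shows that the optimal error has order $H^{-1/3}$.

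In this setting, an error $\varepsilon$ takes order $\varepsilon^{-3}$ hypotheses with the best structured model. It takes order $\varepsilon^{-5}$ with the best $\phi$-diverse model, for fixed $\phi\ge\phi_4$. With i.i.d. continuous divergences it takes $e^{\Omega(1/\varepsilon)}$.

## 5. Conclusion

For fixed $S$ and known divergences, we determined the best accuracy of topology learning from a receiving agent's limiting ranked opinions. A full ranking reaches error $\varepsilon$ with order $\varepsilon^{-1/2}$ hypotheses. A list of any fixed length needs order $\varepsilon^{-(S-1)}$, the same as a single opinion. Diversity, which guarantees recovery from numerical beliefs when $H\ge S$, makes short lists less informative, while a structured Gaussian model is optimal.

We have not determined the exact dependence on $S$. The constant in Theorem 1 lies between $c/S$ and $72S^5$.
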